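# Hölder Continuous Variational Inclusions Involving (A, η)-Accretive Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the inclusion $a\in T(x)+\lambda M(x)$ in a real Banach space. Here $\eta$ is $\tau$-Lipschitz continuous, $A$ is $\sigma$-Lipschitz continuous and $r$-strongly $\eta$-accretive, $M$ is $(A,\eta)$-accretive with relaxation constant $m$, and $T$ is $\mu$-strongly $\eta$-accretive with $\mu>\lambda m$. Put $K=\sigma\tau^{q-1}/r$, where $q$ is the exponent of the duality mapping. If $T$ is Hölder continuous at small distances with exponent greater than $2K/(2K+1)$, we prove unique solvability and construct a strongly convergent, stable resolvent algorithm. Neither smoothness of the space nor a contraction condition is needed. In Hilbert spaces, any exponent greater than $(K-1)/(K+1)$ gives unique solvability. Conversely, for every $\beta\in(0,1)$ we construct an unsolvable problem in $\ell_2$ with exponent $\beta$ and $K=36/(1-\beta)$. This determines exactly which moduli of continuity guarantee solvability for all $K$.

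**Keywords**—$(A,\eta)$-accretive mapping, Resolvent operator, Hölder continuity, Perturbed iterative algorithm, Convergence and stability.

## 1. INTRODUCTION

Lan, Cho and Verma [1] introduced $(A,\eta)$-accretive mappings, a class containing the $H$-accretive operators of Fang and Huang [2]. Their main result [1, Theorem 4.1] gives existence, uniqueness, convergence and stability for the inclusion $a\in F(S(x),V(x))+\lambda M(x)$. It requires a $q$-uniformly smooth space, Lipschitz continuous and relaxed cocoercive data, and an inequality among the constants that makes one resolvent step a contraction. Related inclusions are treated, for example, in [3–5]. The results of this kind known to us also assume Lipschitz continuity and a contraction condition.

Two cases can be handled by classical means. When $A=I$ and $\eta(x,y)=x-y$, continuity of the single-valued part is enough for existence, by the theory of Minty [6], Martin [7] and Barbu [8]. For general $\eta$ and Lipschitz data, the contraction condition can be avoided by the method of continuity, of which Chaffey *et al.* [9] give a recent nonlinear version. Neither argument applies to general $\eta$ and non-Lipschitz data. Strong $\eta$-accretivity then makes the operator expansive up to a constant, but continuous expansive mappings need not be surjective, even when their range has interior points [10,11].

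In this paper we determine how much continuity is needed. We keep the assumptions of [1] on $A$, $\eta$ and $M$. We replace its conditions on $T(x)=F(S(x),V(x))$ by one of their consequences, namely $\mu$-strong $\eta$-accretivity with $\mu>\lambda m$, together with a continuity condition governed by $K=\sigma\tau^{q-1}/r$.

In any Banach space, a Hölder exponent above $2K/(2K+1)$ gives existence and uniqueness, as well as convergence and stability of a new algorithm. Existence and uniqueness hold even if this Hölder condition is only local. In Hilbert spaces they hold under a uniform Hölder condition with exponent above $(K-1)/(K+1)$. Counterexamples show that the critical exponent is $1-\Theta(1/K)$ as $K\to\infty$, both for Banach spaces and for Hilbert spaces. They also show that a modulus of continuity $\omega$ with $\inf_t\omega(t)/t>0$ guarantees solvability for all $K$ if and only if $\limsup_{t\downarrow0}\log\omega(t)/\log t=1$. We do not determine the critical exponent exactly for a fixed $K>1$.

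## 2. PRELIMINARIES

Throughout, $X\ne\{0\}$ is a real Banach space, $q>1$, and
$$J_q(x)=\{f\in X^*:\langle x,f\rangle=\|x\|^q,\ \|f\|=\|x\|^{q-1}\}.$$
Given $\eta:X\times X\to X$, we fix a selection $\eta^*(x,y)\in J_q(\eta(x,y))$ and use it for all mappings. In a smooth space there is only one selection, and the following notions are those of [1].

**DEFINITION 2.1.** *The mapping $\eta$ is $\tau$-Lipschitz continuous if $\|\eta(x,y)\|\le\tau\|x-y\|$ for all $x,y$. A mapping $A:X\to X$ is $r$-strongly $\eta$-accretive, where $r>0$, if*
$$\langle A(x)-A(y),\eta^*(x,y)\rangle\ge r\|x-y\|^q,\qquad\forall x,y\in X.$$

**DEFINITION 2.2.** *A set-valued mapping $M$ on $X$, possibly with some empty values, is $(A,\eta)$-accretive with constant $m\ge0$ if $(A+\rho M)(X)=X$ for all $\rho>0$ and*
$$\langle u-v,\eta^*(x,y)\rangle\ge-m\|x-y\|^q,\qquad\forall u\in M(x),\ v\in M(y).$$

**DEFINITION 2.3.** *The index of a function $\omega:(0,\infty)\to(0,\infty)$ is*
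$$\operatorname{ind}\omega=\limsup_{t\downarrow0}\frac{\log\omega(t)}{\log t}.$$
*For a nonconstant uniformly continuous mapping $T$ from a convex set $U\subset X$ into $X$, put*
$$\omega_T(t)=\sup_{\|x-y\|\le t}\|T(x)-T(y)\|,\qquad \Omega(L)=\sup_{x,y}\big(\|T(x)-T(y)\|-L\|x-y\|\big)\in[0,\infty],$$
*where $x,y$ range over $U$. Unless stated otherwise, $U=X$.*

If $\omega_T(t)=O(t^\beta)$ as $t\downarrow0$, then $\operatorname{ind}\omega_T\ge\beta$. The function $\Omega$ lets us treat $T$ as Lipschitz up to an additive error, a device familiar from convex optimization [12].

**LEMMA 2.1.** *Let $\gamma\ge0$ and $\operatorname{ind}\omega_T>\gamma/(1+\gamma)$. If $0<L_N\uparrow\infty$ and $L_{N+1}/L_N$ is bounded, then $\liminf_{N\to\infty}L_N^\gamma\,\Omega(L_N)=0$.*

PROOF. Choose $\beta<1$ with $\gamma/(1+\gamma)<\beta<\operatorname{ind}\omega_T$, and $t_i\downarrow0$ with $\omega_T(t_i)\le t_i^\beta$. A segment $[x,y]$ splits into at most $1+\|x-y\|/t_i$ pieces of length at most $t_i$. Hence $\Omega(t_i^{\beta-1})\le t_i^\beta$. For the first $N$ with $L_N\ge t_i^{\beta-1}$ we have $L_N=O(t_i^{\beta-1})$, so $L_N^\gamma\Omega(L_N)=O(t_i^{\beta-\gamma(1-\beta)})\to0$. ∎

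**LEMMA 2.2.** (Kirszbraun–Valentine; see [13].) *A Lipschitz mapping from a subset of a Hilbert space into that space extends to the whole space with the same Lipschitz constant.*

**LEMMA 2.3.** (Schoenberg [14].) *Let $E$ be a real Hilbert space and $0<\beta<1$. There are a real Hilbert space $\mathcal S(E)$ and a mapping $\psi_E:E\to\mathcal S(E)$, whose range spans a dense subspace, such that $\psi_E(0)=0$ and $\|\psi_E(x)-\psi_E(y)\|=\|x-y\|^\beta$.*

By polarization,
$$2\langle\psi_E(x),\psi_E(y)\rangle=\|x\|^{2\beta}+\|y\|^{2\beta}-\|x-y\|^{2\beta}.\tag{2.1}$$
Thus a linear isometry $\iota:E\to E'$ induces a linear isometry $\mathcal S(\iota):\mathcal S(E)\to\mathcal S(E')$ with $\mathcal S(\iota)\psi_E=\psi_{E'}\iota$. If $E$ is separable, so is $\mathcal S(E)$.

## 3. η-ACCRETIVE PERTURBATIONS AND RESOLVENT OPERATORS

In this section we establish the resolvent estimates used later. We then show that Hölder continuous strongly $\eta$-accretive mappings can fail to be surjective. Our basic hypothesis is the following.

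**(H)** *The mapping $\eta$ is $\tau$-Lipschitz continuous; $A$ is $r$-strongly $\eta$-accretive and $\sigma$-Lipschitz continuous; $M$ is $(A,\eta)$-accretive with constant $m$; $T:X\to X$ is continuous and $\mu$-strongly $\eta$-accretive; $\lambda>0$ and $\mu>\lambda m$.*

For $a\in X$ we write
$$B=T+\lambda M-a,\qquad \nu=\mu-\lambda m,\qquad c=\frac\nu r,\qquad K=\frac{\sigma\tau^{q-1}}r.$$
The assumptions on $A$ and $\eta$ force $K\ge1$.

**THEOREM 3.1.** *Assume* (H).

(1) *For $s>\lambda m/r$, the operator $R_s=(sA+\lambda M)^{-1}$ is single-valued, everywhere defined and Lipschitz continuous with constant $\ell(s)=\tau^{q-1}/(rs-\lambda m)$.*

(2) *If $u\in B(x)$, $u'\in B(x')$ and $s\ge0$, then*
$$(rs+\nu)\|x-x'\|\le\tau^{q-1}\|u-u'+s(A(x)-A(x'))\|,\tag{3.1}$$
$$(s+c)\|A(x)-A(x')\|\le K\|u-u'+s(A(x)-A(x'))\|.\tag{3.2}$$

(3) *If $u_n\in B(x_n)$ and $u_n\to u$, then $\{x_n\}$ converges to the unique $x$ with $u\in B(x)$.*

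PROOF. Note that $\|\eta^*(x,x')\|\le\tau^{q-1}\|x-x'\|^{q-1}$. The operator $sA+\lambda M$ is onto. If $z,z'$ are values of it at $x,x'$, then $\langle z-z',\eta^*(x,x')\rangle\ge(rs-\lambda m)\|x-x'\|^q$. This gives (1). In the same way,
$$\langle u-u'+s(A(x)-A(x')),\eta^*(x,x')\rangle\ge(rs+\nu)\|x-x'\|^q$$
gives (3.1), and (3.2) follows because $A$ is $\sigma$-Lipschitz continuous.

For fixed $s>\lambda m/r$,
$$u\in B(x)\iff x=R_s(sA(x)+u-T(x)+a).\tag{3.3}$$
In (3), the sequence $\{x_n\}$ is Cauchy by (3.1) with $s=0$, and we may pass to the limit in (3.3). Uniqueness also follows from (3.1). ∎

REMARK 3.1. Part (1) is [1, Theorem 3.3]. In the notation of that paper, $R_s(z)=R^{\lambda/s,A}_{\eta,M}(z/s)$.

**THEOREM 3.2.** *Assume* (H), *with $T$ uniformly continuous. Let $u\in B(x)$, $y,e\in X$, $s>\lambda m/r$ and $0<t<1$. Put*
$$z=y-T(x)+a+e,\qquad x'=R_s(z),\qquad u'=z-sA(x')+T(x')-a.$$
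*Then $u'\in B(x')$ and*
$$\|x'-x\|\le\ell(s)\big(\|u+sA(x)-y\|+\|e\|\big),\tag{3.4}$$
$$\|u'+sA(x')-y\|\le t\|u+sA(x)-y\|+\Omega\big(t/\ell(s)\big)+2\|e\|.\tag{3.5}$$

PROOF. The inclusion and (3.4) follow from (3.3) and Theorem 3.1(1). Moreover, $u'+sA(x')-y=T(x')-T(x)+e$, and
$$\|T(x')-T(x)\|\le\frac t{\ell(s)}\|x'-x\|+\Omega\big(t/\ell(s)\big).$$
Together with (3.4), this gives (3.5). ∎

Below, $c_0(\ell_2)$ is the space of null sequences in $\ell_2$ with the supremum norm.

**THEOREM 3.3.** *Let $0<\beta<1$, and let either*

(i) *$X=c_0(\ell_2)$ and $K=4/(1-\beta)$, or*

(ii) *$X=\ell_2$ and $K=36/(1-\beta)$.*

*There are a $1$-Lipschitz continuous $\eta$, a selection $\eta^*$ and a nonsurjective $T:X\to X$ such that $I$ and $T$ are $(1/K)$-strongly $\eta$-accretive and $\omega_T(t)\le t+t^\beta$ for all $t>0$.*

PROOF. It suffices to find $\Psi:X\to X$ such that $T=I+\Psi$ is not onto and
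$$\|\Psi(x)-\Psi(y)\|=\|x-y\|^\beta,\qquad \operatorname{dist}\big(x-y,\ \mathbb R(\Psi(x)-\Psi(y))\big)\ge\frac{\|x-y\|}K.\tag{3.6}$$
Throughout the proof we write $\epsilon=1-\beta$ and, for $x\ne y$,
$$h=\|x-y\|,\qquad w=\Psi(x)-\Psi(y),\qquad \hat x=\frac{x-y}h,\qquad \hat w=\frac w{h^\beta}.$$

Assume (3.6), and let $p$ be an element of least norm in $x-y+\mathbb Rw$. By the Hahn–Banach theorem there is a norm-one functional $f$ with $f(w)=0$ and $f(p)=\|p\|\ge h/K$. Put $\eta(x,y)=hp/\|p\|$ and $\eta^*(x,y)=h^{q-1}f$, and let both vanish when $x=y$. Then $\eta^*(x,y)\in J_q(\eta(x,y))$ and
$$\langle T(x)-T(y),\eta^*(x,y)\rangle=\langle x-y,\eta^*(x,y)\rangle\ge h^q/K,$$
as required.

*Case* (i). Lemma 2.3 gives $\psi:\ell_2\to\ell_2$ with $\psi(0)=0$ and $\|\psi(x)-\psi(y)\|=\|x-y\|^\beta$. Define
$$\Psi(x_1,x_2,\dots)=(0,\psi(x_1),\psi(x_2),\dots).$$
The equality in (3.6) is clear. If $x+\Psi(x)=(a_1,0,0,\dots)$ with $\|a_1\|=1$, then $\|x_n\|=1$ for every $n$, which is impossible.

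Let $\delta=\exp(-1)$, and let $n$ be the last index with $\|\hat x_n\|\ge\delta$. Then $\|\hat x_{n+1}\|<\delta$ and $\|\hat w_{n+1}\|\ge\delta^\beta$. Hence, for real $t$,
$$\|\hat x-t\hat w\|\ge\max\{1-|t|,\ |t|\delta^\beta-\delta\}\ge\frac{\delta^\beta-\delta}{1+\delta^\beta}\ge\frac{\exp(\epsilon)-1}{\exp(\epsilon)+3}\ge\frac\epsilon4.$$
The last step uses $\exp(\epsilon)-1\ge\epsilon+\epsilon^2/2$.

*Case* (ii), *construction.* Put $E_0=\{0\}$ and $E_{n+1}=\mathbb R\oplus\mathcal S(E_n)$. Embed $E_n$ in $E_{n+1}$ by $\iota_0=0$ and $\iota_n=\mathrm{id}\oplus\mathcal S(\iota_{n-1})$. The mappings $\Psi_n=(0,\psi_{E_n}):E_n\to E_{n+1}$ satisfy $\iota_{n+1}\Psi_n=\Psi_{n+1}\iota_n$. They therefore extend to a mapping $\Psi$ on the completion $X$ of $\bigcup_nE_n$, which is a separable Hilbert space.

This mapping satisfies $\Psi(0)=0$ and the equality in (3.6). The unit vector $a=(1,0)\in E_1$ is orthogonal to $\Psi(X)$, and
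$$E_{n+1}=\mathbb Ra\oplus\overline{\operatorname{span}}\,\Psi(E_n).$$

Let $Q_n$ be the orthogonal projection onto $E_n^\perp$. Then $Q_0=I$ and $Q_nx\to0$ for every $x$. For fixed $n$, write $x'=x-2Q_nx$ for the reflection in $E_n$. By (2.1), $\Psi(x)-\Psi(x')$ is orthogonal to $E_{n+1}$. Hence so is
$$v=w-w',\qquad\text{where } w'=\Psi(x')-\Psi(y').$$
Since $\|w'\|=\|w\|$, we have $\langle w,v\rangle=\|v\|^2/2$, and thus
$$\|Q_{n+1}w\|\ge\|v\|/2.\tag{3.7}$$

Taking $y=0$ gives $2\|Q_{n+1}\Psi(x)\|\ge(2\|Q_nx\|)^\beta$. By induction no $Q_n$ vanishes, so $X$ is infinite-dimensional and isometric to $\ell_2$. If $x+\Psi(x)=a$, then $x\ne0$ and $2\|Q_{n+1}x\|\ge(2\|Q_nx\|)^\beta$ for all $n\ge0$. This gives $2\|Q_nx\|\ge\min\{1,2\|x\|\}$, contradicting $Q_nx\to0$. Hence $I+\Psi$ is not onto.

*Case* (ii), *the distance estimate.* Let $\delta=\frac14\exp(-3/2)$, and let $n$ be the last index with $\|Q_n\hat x\|\ge\delta$. Put
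$$t=\|Q_n\hat x\|^2\in[\delta^2,1],\qquad \alpha=t+\frac{\|Q_n(x+y)\|^2}{h^2},\qquad b=\frac{2\langle Q_n(x+y),Q_n(x-y)\rangle}{\alpha h^2}.$$
Then
$$\|x-x'\|^2=\alpha(1+b)h^2,\qquad\|y-y'\|^2=\alpha(1-b)h^2,$$
$$\|x-y'\|^2=\|x'-y\|^2=(1+\alpha-2t)h^2.$$
Expanding $\|v\|^2$ by (2.1), we get
$$G:=\frac{\|v\|^2}{2h^{2\beta}}=\alpha^\beta\,\frac{(1+b)^\beta+(1-b)^\beta}2+1-(1+\alpha-2t)^\beta.$$

By the Cauchy–Schwarz inequality, $b^2\le\min\{1,4t/\alpha\}\le(4t/\alpha)^\beta$. The function $2-(1+b)^\beta-(1-b)^\beta$ is a power series in $b^2$ with nonnegative coefficients and no constant term. It is therefore at most $(2-2^\beta)b^2$. With $\zeta=2^{-\epsilon}$, the inequality $1+\zeta+\zeta^2+\zeta^3\ge4\zeta^{3/2}\ge4\zeta^2$ gives
$$(2-2^\beta)4^\beta=8\zeta^2(1-\zeta)\le2(1-\zeta^4)=2(1-16^{-\epsilon}).$$
Consequently,
$$G\ge1+\alpha^\beta-(1+\alpha-2t)^\beta-(1-16^{-\epsilon})t^\beta.$$

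If $t\le1/2$, then $\alpha^\beta-(1+\alpha-2t)^\beta$ is nondecreasing in $\alpha$. Using $\alpha\ge t$, $(1-t)^\beta\le1-\beta t$ and $t\ge\delta^2$, we obtain
$$G\ge16^{-\epsilon}t^\beta+\beta t\ge\delta^2\big(\exp(3\epsilon)+1-\epsilon\big)\ge2\delta^2(1+\epsilon/2)^2.$$
If $t>1/2$, then $G\ge16^{-\epsilon}\ge1/16>2\delta^2(1+\epsilon/2)^2$.

In both cases (3.7) gives $\|Q_{n+1}\hat w\|\ge\delta(1+\epsilon/2)$, whereas $\|Q_{n+1}\hat x\|<\delta$. As $\hat x$ and $\hat w$ are unit vectors,
$$\operatorname{dist}(\hat x,\mathbb R\hat w)=\|\hat w-\langle\hat w,\hat x\rangle\hat x\|\ge\|Q_{n+1}\hat w\|-\|Q_{n+1}\hat x\|\ge\frac{\delta\epsilon}2\ge\frac\epsilon{36}.$$
This proves (3.6). ∎

REMARK 3.2. Case (i) is in the spirit of Dieudonné's example [15] in $c_0$; see also Barroso [16] for fixed-point free Hölder mappings. Inequality (3.7) is an analogue of the local nondeterminism of fractional Brownian motion [17]. The point of Theorem 3.3 is that a single $\eta$ serves both $I$ and $T$, with $K$ of order $1/(1-\beta)$.

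## 4. NONLINEAR VARIATIONAL INCLUSIONS

In this section we assume (H) and, for given $a\in X$, seek $x\in X$ such that
$$a\in T(x)+\lambda M(x),\tag{4.1}$$
that is, $0\in B(x)$. The problem of [1] is the case $T(x)=F(S(x),V(x))$.

For $0<\theta<1$, put
$$d=\frac{\theta-\theta^2}{1+\theta^2},\qquad\chi=1-\frac dK,\qquad\Lambda=(1+\theta)(1+d),\qquad\gamma=\frac{\log\Lambda}{\log(1/\chi)}.\tag{4.2}$$
Then $(1+d)\theta^2+d=\theta$, and $\gamma\to2K$ as $\theta\downarrow0$. Let $N_*$ be the least positive integer with $\nu\chi^{-N_*}>\mu$. For $N\ge N_*$, put
$$s_k=c(\chi^{k-N}-1)\quad(0\le k\le N),\qquad L_N=\theta^2\tau^{1-q}(\nu\chi^{-N}-\mu).$$
Thus $s_0>\lambda m/r$, $s_N=0$, $L_N=\theta^2/\ell(s_0)$ and $s_k-s_{k+1}=d(s_k+c)/K$. Finally, write $[n]_k=2^k\lfloor n/2^k\rfloor$.

**DEFINITION 4.1.** *A sweep of depth $N\ge N_*$ from $x_0\in X$, with errors $e_n$, is the recursion*
$$\begin{aligned}
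z_{n+1}&=\sum_{k=0}^{N-1}(s_k-s_{k+1})A(x_{[n]_k})-T(x_n)+a+e_n,\\
x_{n+1}&=R_{s_0}(z_{n+1}),\\
u_{n+1}&=z_{n+1}-s_0A(x_{n+1})+T(x_{n+1})-a,
\end{aligned}\qquad 0\le n<2^N.\tag{4.3}$$
*Its final pair is $(x_{2^N},u_{2^N})$, and its residual is $\|u_{2^N}\|$.*

By (3.3), $u_n\in B(x_n)$ for $n\ge1$. A sweep is a finite version of the method of continuity for $B+sA$, carried out by nested inexact proximal steps. Geometrically weighted anchors also occur in the recursive regularization of Allen-Zhu [18].

**LEMMA 4.1.** *If $T$ is uniformly continuous and $u_0\in B(x_0)$, then*
$$\|u_{2^N}\|\le\theta^2\|u_0\|+\Lambda^NE,\qquad\text{where } E=\Omega(L_N)+2\max_n\|e_n\|.\tag{4.4}$$

PROOF. A *block of level $k$* is an interval $P=[i,i+2^k]\subset[0,2^N]$ with $2^k\mid i$. For such a block, put
$$g_P(n)=u_n+s_kA(x_n)-\sum_{l=k}^{N-1}(s_l-s_{l+1})A(x_{[i]_l}).$$
We prove by induction on $k$ that
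$$\|g_P(i+2^k)\|\le\theta^2\|g_P(i)\|+\Lambda^kE.\tag{4.5}$$
For $k=0$ this is (3.5) with $t=\theta^2$, and for $k=N$ it is (4.4).

Let $P$ have level $k+1$, and let $P'=[i',i'']$ be either of its halves. By definition,
$$g_P(n)=g_{P'}(n)-(s_k-s_{k+1})\big(A(x_n)-A(x_{i'})\big).\tag{4.6}$$
In particular, $g_P(i')=g_{P'}(i')$. By (3.2) with $s=s_k$,
$$(s_k-s_{k+1})\|A(x_{i''})-A(x_{i'})\|\le d\,\|g_{P'}(i'')-g_{P'}(i')\|.$$
The induction hypothesis for $P'$ now gives
$$\|g_P(i'')\|\le(1+d)\|g_{P'}(i'')\|+d\|g_P(i')\|\le\theta\|g_P(i')\|+(1+d)\Lambda^kE.\tag{4.7}$$
Applying (4.7) to the two halves in turn proves (4.5) for $P$. ∎

This estimate leads to the following algorithm.

**ALGORITHM 4.1.** *Choose integers $N_j\ge N_*$ with $N_j\to\infty$, and tolerances $\delta_j\ge0$ with $\delta_j\to0$. Stage $j$ at a point $v\in X$ consists of two steps.*

(i) *For each $N=N_*,\dots,N_j$, run a sweep of depth $N$ from $v$, with arbitrary errors of norm at most $\delta_j$.*

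(ii) *Select a sweep whose residual exceeds the smallest one by at most $\delta_j$, and output the first component of its final pair.*

*Starting from any $p_0\in X$, let $p_{j+1}$ be an output of stage $j$ at $p_j$.*

We can now prove the main result.

**THEOREM 4.1.** *Let $X$ be any real Banach space. Assume* (H), *and let $T$ be uniformly continuous with*
$$\operatorname{ind}\omega_T>\frac{2K}{2K+1}.\tag{4.8}$$
*Choose $\theta$ so small that $\operatorname{ind}\omega_T>\gamma/(1+\gamma)$. Then*

(1) *problem* (4.1) *has exactly one solution $x^*$;*

(2) *every sequence $\{p_j\}$ produced by Algorithm 4.1 converges strongly to $x^*$;*

(3) *the algorithm is stable: if $\{v_j\}\subset X$ is arbitrary, $\hat v_{j+1}$ is an output of stage $j$ at $v_j$, and $\varepsilon_j=\|v_{j+1}-\hat v_{j+1}\|$, then $v_j\to x^*$ if and only if $\varepsilon_j\to0$.*

PROOF. Since $\Lambda^N=\chi^{-\gamma N}=O(L_N^\gamma)$, Lemma 2.1 gives
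$$\liminf_{N\to\infty}\Lambda^N\Omega(L_N)=0.\tag{4.9}$$
We also observe from (4.3) that a sweep from $v$ can be regarded as a sweep from any other point $v'$, with the same $z_n,x_n,u_n$ for $n\ge1$. Each error then changes by at most
$$s_0\sigma\|v-v'\|+\omega_T(\|v-v'\|).\tag{4.10}$$

Let $\{v_j\}$ be as in (3), and let $(\hat v_{j+1},\hat u_{j+1})$ be the final pair selected at stage $j$. Then $\hat u_{j+1}\in B(\hat v_{j+1})$.

Suppose that $\varepsilon_j\to0$, and fix $N\ge N_*$ with $\Omega(L_N)<\infty$. For large $j$, stage $j$ contains a sweep of depth $N$ from $v_j$. By (4.10), it is a sweep from $\hat v_j$ whose errors are bounded by some $\delta_j'\to0$. Lemma 4.1 and the selection rule give
$$\|\hat u_{j+1}\|\le\theta^2\|\hat u_j\|+\Lambda^N\big(\Omega(L_N)+2\delta_j'\big)+\delta_j.\tag{4.11}$$
Hence $\limsup_j\|\hat u_j\|\le\Lambda^N\Omega(L_N)/(1-\theta^2)$. By (4.9), $\hat u_j\to0$. Theorem 3.1(3) shows that (4.1) has a unique solution $x^*$ and that $\hat v_j\to x^*$. Therefore $v_j\to x^*$.

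Taking $v_j=\hat v_j=p_j$ proves (1) and (2). We have also proved one implication in (3).

Conversely, suppose that $v_j\to x^*$. For fixed $N$, the sweeps of depth $N$ from $v_j$ are sweeps from $x^*$ with errors tending to zero. Lemma 4.1 with $u_0=0$ gives $\limsup_j\|\hat u_j\|\le\Lambda^N\Omega(L_N)$. Again $\hat u_j\to0$, so $\hat v_j\to x^*$ and $\varepsilon_j\to0$. ∎

REMARK 4.1. Theorem 4.1 covers every problem covered by [1, Theorem 4.1]. Indeed, formulas (4.6) and (4.8) of [1] provide $\rho>0$ and $k\ge0$ such that
$$\|A(x)-A(y)-\rho(T(x)-T(y))\|\le k\|x-y\|,\qquad\tau^{q-1}k<r-\rho\lambda m.$$
Thus $T$ is Lipschitz continuous, so our condition (4.8) holds. Pairing with $\eta^*(x,y)$ gives (H) with $\mu=(r-\tau^{q-1}k)/\rho>\lambda m$.

REMARK 4.2. The algorithm of [1] cannot be retained under (H). Take $X=\mathbb C$ as a real Hilbert space, $q=2$, $A=I$, $M=0$, $a=0$, $\eta(x,y)=\exp(\pi i/3)(x-y)$ and $T(x)=\exp(2\pi i/3)x$. Then (H) holds with $r=\mu=1/2$. Without errors, that algorithm reads $x_{n+1}=(1-\alpha_n\rho\exp(2\pi i/3))x_n$, and $|x_n|$ is nondecreasing for all $\rho>0$ and $\alpha_n\ge0$.

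REMARK 4.3. Suppose that $\omega_T(t)\le C(t+t^\beta)$ with $\gamma/(1+\gamma)<\beta<1$, and take $\delta_j=0$ and $N_j=N_*+j$. Then $\Omega(L)=O(L^{-\beta/(1-\beta)})$ as $L\to\infty$. By (4.4) and (3.1), $\|p_j-x^*\|$ decays geometrically, while the first $j$ stages use $O(2^j)$ resolvent evaluations. For Lipschitz $T$ one fixed depth suffices, since $\Omega(L_N)=0$ for large $N$.

For existence, condition (4.8) is needed only locally.

**THEOREM 4.2.** *Assume* (H). *Suppose that every point of $X$ is the center of a closed ball of positive radius on which $T$ is uniformly continuous and satisfies* (4.8). *Then* (4.1) *has exactly one solution for every $a\in X$.*

PROOF. By Theorem 3.1, solutions are unique and the range of $T+\lambda M$ is nonempty and closed. We show that the range is open.

Let $a_0\in T(p)+\lambda M(p)$, and let $U$ be a ball about $p$, of radius $\varrho$, as in the hypothesis. Define $\Omega$ on $U$, choose $\theta$ so that (4.9) holds, and put $C=2\tau^{q-1}/(\nu(1-\chi))$.

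Let $a\in X$, $D>0$ and $u_0\in B(x_0)$ with $\|u_0\|\le D$. Suppose that the ball of radius $(C+1)D$ about $x_0$ lies in $U$. Choose $N$ with
$$\Lambda^N\Omega(L_N)\le(\theta-\theta^2)D,\qquad\ell(s_0)\le1.$$
We claim that the error-free sweep of depth $N$ from $x_0$ stays in that ball and has residual at most $\theta D$.

Assume that $x_0,\dots,x_n\in U$, where $n<2^N$. The proof of (4.5) uses $\Omega$ only on consecutive iterates within the block. Hence (4.5) holds for blocks contained in $[0,n]$, and (4.7) holds for halves contained in $[0,n]$.

Descending from level $N$, we see that $\|g_P(i)\|\le D$ for every block $P$ with left endpoint $i\le n$. Indeed, a first half inherits this bound by (4.6). For a second half, (4.6) and (4.7) give the bound $(2\theta-\theta^2)D\le D$.

By (4.5), a block $P\subset[0,n]$ of level $k$ therefore has $\|g_P\|\le D$ at both endpoints. By (3.1), the corresponding iterates are at distance at most $2D\tau^{q-1}\chi^{N-k}/\nu$. The binary expansion of $n$ splits $[0,n]$ into blocks of distinct levels, so $\|x_n-x_0\|\le CD$. Also $\|x_{n+1}-x_n\|\le D$ by (3.4), which does not use uniform continuity. By induction the sweep stays in the ball, and (4.4) proves the claim.

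Now let $\|a-a_0\|\le D_0:=(1-\theta)\varrho/(C+1)$. Start from $a_0-a\in B(p)$ and apply the claim successively with $D=\theta^jD_0$, $j\ge0$. All the balls involved lie in $U$, because $\sum_j(C+1)\theta^jD_0=\varrho$. The residuals tend to zero, so (4.1) is solvable by Theorem 3.1(3). ∎

In Hilbert spaces the exponent can be lowered.

**THEOREM 4.3.** *Let $X$ be a Hilbert space. Assume* (H), *and let $T$ be uniformly continuous with*
$$\operatorname{ind}\omega_T>\frac{K-1}{K+1}.$$
*Then* (4.1) *has exactly one solution for every $a\in X$.*

PROOF. Enlarging $\sigma$ slightly if necessary, we may assume that $K>1$. Put $\gamma_0=(K-1)/2$, so that $\operatorname{ind}\omega_T>\gamma_0/(1+\gamma_0)$. For $s\ge0$, let
$$Y_s=\{u+sA(x):u\in B(x)\},\qquad h(s)=\sup_{y\in X}\operatorname{dist}(y,Y_s).$$
Iterating (3.5) with $y$ fixed, $e=0$ and $t=1/2$ gives $h(s)\le2\Omega\big(1/(2\ell(s))\big)$ for $s>\lambda m/r$. By Lemma 2.1, applied along integer values of $s$,
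$$\liminf_{s\to\infty}s^{\gamma_0}h(s)=0.\tag{4.12}$$

Fix $s>0$. For $u\in B(x)$ and $u'\in B(x')$, put
$$y=u-u'+s(A(x)-A(x')),\qquad f=(s+c)(A(x)-A(x')).$$
Inequality (3.2), with $s+t(s+c)$ in place of $s$, gives $(1+t)\|f\|\le K\|y+tf\|$ for $t\ge0$. For $t=0$ this reads $\|f\|\le K\|y\|$. For $t=1/(K-1)$ it reads $\|tf\|\le\|y+tf\|$, that is, $\langle y,f\rangle\ge-\gamma_0\|y\|^2$. Hence, for $\delta>0$ and $b_\delta=\gamma_0\delta+2K^2\delta^2$,
$$\|\tfrac14y-\delta f\|^2\le\big(\tfrac1{16}+\tfrac12\gamma_0\delta+K^2\delta^2\big)\|y\|^2\le\big(\tfrac14+b_\delta\big)^2\|y\|^2.$$
Thus
$$g(u+sA(x))=\tfrac14(u+sA(x))-\delta(s+c)A(x)$$
is a well-defined $(\frac14+b_\delta)$-Lipschitz mapping on $Y_s$. Extend it to $X$ by Lemma 2.2.

Suppose that $b_\delta<1/2$ and $s'=s-\delta(s+c)\ge0$. Then $\frac34I+g$ is onto, by the contraction principle. It is $(1+b_\delta)$-Lipschitz continuous and maps $Y_s$ onto $Y_{s'}$. Therefore
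$$h(s')\le(1+b_\delta)h(s),\qquad s'+c=(1-\delta)(s+c).$$
Apply this $n$ times with $(1-\delta)^n=c/(s+c)$, and let $n\to\infty$. We obtain
$$h(0)\le(1+s/c)^{\gamma_0}h(s).$$
By (4.12), $h(0)=0$, and Theorem 3.1(3) finishes the proof. ∎

Finally, we identify the moduli of continuity that guarantee solvability for all $K$. Under (H) we have $\omega_T(t)\ge\mu\tau^{1-q}t$, so only moduli with a linear lower bound are relevant.

**THEOREM 4.4.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$ and $\inf_{t>0}\omega(t)/t>0$. The following are equivalent.*

(1) $\operatorname{ind}\omega=1$.

(2) *In every real Banach space,* (4.1) *is solvable whenever* (H) *holds and $\omega_T\le\omega$.*

(3) *In $\ell_2$, with $A=I$ and $M=0$,* (4.1) *is solvable whenever* (H) *holds and $\omega_T\le\omega$.*

PROOF. If (1) holds and $\omega_T\le\omega$, then $\operatorname{ind}\omega_T\ge1$, and Theorem 4.1 gives (2). Clearly (2) implies (3).

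The linear lower bound gives $\operatorname{ind}\omega\le1$. If (1) fails, choose $\beta\in(0,1)$ with $\beta>\operatorname{ind}\omega$. Then $\omega(t)\ge t^\beta$ for small $t$, so $\omega(t)\ge c_1(t+t^\beta)$ for all $t>0$ and some $c_1>0$. Take $\eta$ and $T$ from Theorem 3.3(ii). The mapping $c_1T$ satisfies (H) with $A=I$, $M=0$ and $m=0$. Its modulus is at most $\omega$, and it is not onto. Hence (3) fails. ∎

REMARK 4.4. For example, the conclusions of Theorem 4.1 hold for every $K$ if $\omega_T(t)=O(t|\log t|^n)$ as $t\downarrow0$ for some $n$. No fixed Hölder exponent below $1$ guarantees even existence for every $K$.

REMARK 4.5. Let $\beta_B(K)$ be the supremum of $\operatorname{ind}\omega_T$ over all unsolvable problems (4.1) that satisfy (H) with constant $K$ and have $T$ uniformly continuous, with $\sup\emptyset=0$. Define $\beta_H(K)$ in the same way for Hilbert spaces. Theorems 3.3, 4.1 and 4.3 give
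$$1-\frac4K\le\beta_B(K)\le1-\frac1{2K+1},\qquad 1-\frac{36}K\le\beta_H(K)\le1-\frac2{K+1}.$$
The order $1/K$ is therefore sharp in both settings. The exact values remain open, as does the convergence of Algorithm 4.1 in the full range of Theorem 4.3.
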